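# A Dimension Hierarchy for State Tracking with Stable Contextualized Positional Encodings at Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional encodings that accumulate input-dependent $R\times R$ matrices let constant-depth transformers solve an $\mathsf{NC}^1$-complete problem. This leaves open which state-tracking tasks they solve, since the word problems of all nonsolvable groups are equally complete. We answer this question for networks built from arbitrary tokenwise maps, stable linear recurrences with $R\times R$ blocks, softmax heads of constant dimension with polylogarithmic logits, and exact addressing at polylogarithmically many input-dependent offsets per layer. The networks have polylogarithmically many channels and must tolerate rounding to polylogarithmically many bits. Without any complexity assumption, we prove that they recognize a regular language in constant depth **if and only if every nonabelian simple group dividing its syntactic monoid is a quotient of a finite subgroup of $O(R)$**. In particular, they track permutations of $m\ge9$ objects exactly when $R\ge m-1$. Below the threshold, inputs of length $N$ require depth at least $(\log N)^{1/3-o(1)}$. Without addressing layers, the optimal depth is $\Theta(\log N/\log\log N)$. For an excluded simple group, constant-depth networks are essentially at chance on random words.

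## 1. Introduction

A language model that follows a program or a game must keep track of a state that every token can change. Constant-depth transformers with logarithmic precision cannot even compose permutations of five objects, unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Merrill & Sabharwal, 2023). Contextualized positional encodings offer a way out. PaTH (Yang et al., 2025) describes the relative position of two tokens by a product of input-dependent Householder matrices. TAPE (Zhu et al., 2025) updates positional features from the context under an $O(R)$-equivariance constraint. Its authors show that a generalized TAPE layer with $R=6$ accumulates such products and solves the word problem of the permutation group $\Pi(5)$.

That problem is $\mathsf{NC}^1$-complete (Barrington, 1989), and every regular language lies in $\mathsf{NC}^1$. One might conclude that this architecture can track any finite state. However, the reduction rewrites the input as a polynomially longer word, and nothing shows that a small network can do the rewriting. So the design question remains: *given the dimension $R$ of the positional transport, which states can the network track?*

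The standard tools do not answer this once $R\ge3$. Completeness under $\mathsf{AC}^0$ reductions does not distinguish one nonsolvable group from another. Algebraic division gives no obstruction, because $O(3)$ contains free groups and so every finite group is a quotient of one of its subgroups. Memory arguments fail because the target needs only constant memory, while a network with position-based addressing can consult its entire context.

We show that the answer is determined by the *finite* subgroups of $O(R)$. Our results concern the networks of Sec. 3. A size parameter $w$ bounds their channels, their bits of range and precision, and the number of distinct offsets addressed in a layer. Our contributions are as follows:

- **A classification.** At polylogarithmic size, a regular language is recognized in constant depth exactly when each nonabelian simple group dividing its syntactic monoid is a quotient of a finite subgroup of $O(R)$. This gives an infinite, unconditional hierarchy among architectures that all solve $\mathsf{NC}^1$-complete problems.
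- **Depth bounds.** Below the threshold, the depth $L$ satisfies $L^3\log^2w=\Omega(\log N)$. Without addressing layers, the optimal depth is $\Theta(\log N/\log w)$ for $2\log N\le w\le N$.
- **Failure on random words.** For an excluded simple group $S$, networks that are shallower than these bounds by a constant factor are correct on at most a $1/|S|+2^{-w}$ fraction of inputs.

The constructions use standard ideas. The new part is the lower bound.

## 2. Preliminaries

Logarithms are in base two. Norms are Euclidean norms and operator norms.

### 2.1. State Tracking as a Word Problem

For a finite group $S$ and a word $x\in S^N$, write $\pi(x)=x_N\cdots x_1$. *Tracking* $S$ means computing $\pi(x)$. Its *word problem* is to decide whether $\pi(x)=1$.

General finite-state tasks correspond to regular languages $\mathcal L$. Two words $v,v'$ are equivalent if $\alpha v\beta\in\mathcal L\Leftrightarrow\alpha v'\beta\in\mathcal L$ for all words $\alpha,\beta$. The equivalence classes form the finite *syntactic monoid* of $\mathcal L$. A group *divides* this monoid if it is a quotient of a group contained in it.

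### 2.2. The Dimension of a Language

For a nonabelian finite simple group $S$, define
$$\dim(S)=\min\{R:\ S\text{ is a quotient of a finite subgroup of }O(R)\}.$$
Let $\dim(\mathcal L)$ be the maximum of $\dim(S)$ over all such $S$ dividing the syntactic monoid of $\mathcal L$. If there is no such $S$, set $\dim(\mathcal L)=1$.

Since $O(2)$ is solvable, the rotations of the icosahedron give $\dim(\mathrm{Alt}(5))=3$. The symmetries of a simplex embed $\Pi(m)$ in $O(m-1)$. For $m\ge9$, no finite group that maps onto $\mathrm{Alt}(m)$ has a faithful complex representation of degree below $m-1$ (Feit & Tits, 1978, with the projective degrees of Schur, 1911). Hence
$$\dim(\mathrm{Alt}(m))=m-1\qquad(m\ge9).\tag{1}$$

## 3. Our Approach

### 3.1. Motivations and Modeling Principles

We want the lower bound to depend only on how tokens exchange information. We therefore place no restriction on computation within a token. Token $t$ holds a representation $z_t$, initially its input symbol, and remembers everything it receives. Every tokenwise map is arbitrary and may depend on $t$, the layer and the length $N$. This allows any MLP, any normalization and any static positional embedding.

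### 3.2. Networks with Contextual Transport and Addressing

Fix a dimension $R$ and an integer size $w\ge\max(2,2\log N)$. There are two kinds of layers.

**Scan Layers.** From $z_t$, token $t$ computes a vector $b_t$ of dimension at most $w$ and a block-diagonal matrix $A_t$. The block structure is fixed for the layer, with at most $w$ blocks of size at most $R\times R$. Starting from zero, the layer runs
$$h_t=\rho(A_t)\,h_{t-1}+b_t .$$
A layer may instead run from right to left.

The map $\rho$ is fixed for the layer and satisfies $\rho(I)=I$ and $\rho(AA')=\rho(A)\rho(A')$. Each of its entries is a polynomial of degree at most $w$ whose coefficients have absolute sum at most $2^w$. The basic case is $\rho(A)=A$. Other choices let us express softmax attention.

We encode a step by the matrix
$$g_t=\operatorname{diag}\left(A_t,\begin{bmatrix}\rho(A_t)&b_t\\0&1\end{bmatrix}\right).\tag{2}$$
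Matrices of this form make up the *monoid of the layer*. The blocks of $A_t$ need not be orthogonal, contractive or invertible.

**Addressing Layers.** From $z_t$, token $t$ computes a set of offsets. For each offset $\Delta$ in the set, it receives $z_{t-\Delta}$ exactly and in full. Offsets may be arbitrarily large and may depend on the input. The layer as a whole may request at most $w$ distinct offsets in one run.

**Stability and Rounding.** In a scan layer, token $t$ receives some vector within $2^{-w}$ of $h_t$. A *run* is an execution with any such choice of errors. We require *stability*: in every run, the product of the $g_t$ over any interval, in scan order, has norm at most $2^w$. The output is a function of the last token's final representation. The network is *correct* on an input if every run on that input gives the right output.

We call this an *$R$-dimensional network of size $w$*. Its depth is its number of layers.

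### 3.3. Relation to Existing Architectures

Consider an attention head with queries and keys in $\mathbb R^d$, scalar values $v_j$ and gates $\gamma_t\in[0,1]$. At token $i$, it averages the values at $j\le i$ with weights proportional to
$$\gamma_i\cdots\gamma_{j+1}\exp\!\left(q_i^\top A_i\cdots A_{j+1}k_j\right),\tag{3}$$
where the $A_t$ are block diagonal with blocks of size at most $R\times R$.

RoPE (Su et al., 2024) and its input-dependent variants have $R=2$, and PaTH has $R=d$. The logit of the implemented TAPE layer is an inner product of two tokenwise vectors, so it is the case $A_t=I$.

The generalized layer in the $\Pi(5)$ construction of Zhu et al. is different. It computes the rows of
$$(I+T)^{-1}V,\qquad T_{ij}=\langle\xi_i,\xi_j\rangle\,\mathbf 1\{j<i\},\tag{4}$$
where $\xi_i\in\mathbb R^R$ and $\|\xi_i\|^2\le2$. We use the strict mask, which is the one that yields Householder products.

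**Proposition 3.1.** *Fix $d$ and $R$, and let $p\ge\max(2,\log N)$. Suppose that queries, keys, values and interval products of the $A_t$ have norm at most $2^p$, and that the exponents in Eq. 3 lie in $[-p,p]$. Then $H$ heads of the form (3), or $H$ columns of (4), can be computed to accuracy $2^{-p}$ by at most two $R$-dimensional scan layers of size $(Hp)^{O(1)}$.*

Addressing layers add an ability that scans of small size lack. One scan can broadcast the position of a separator, after which a single offset aligns two strings. The model therefore compares, copies and adds strings of length $\Theta(N)$ in constant depth.

## 4. Theoretical Analysis

Full proofs are in Appendix B.

**What Dimension $R$ Can Track.** We say that $\mathcal L$ is *recognized up to length $N$* with given resources if each length up to $N$ has a network, with these resources, that is correct on all inputs of that length.

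**Theorem 4.1 (Classification).** *Fix a regular language $\mathcal L$ and $R\ge1$, and consider the $R$-dimensional networks of Sec. 3.2. There is $c>0$ such that the following hold for all large $N$.*

1. *If $R\ge\dim(\mathcal L)$, then $\mathcal L$ is recognized up to length $N$ with depth $O(1)$, size $O(\log N)$ and no addressing layers.*
2. *If $R<\dim(\mathcal L)$, then recognition up to length $N$ with depth $L$ and size $w$ requires $L^3\log^2w\ge c\log N$. Without addressing layers, it requires $L\log w\ge c\log N$.*
3. *For $2\log N\le w\le N$, size $w$ and depth $O(\log N/\log w)$ always suffice, without addressing layers.*

The constant-depth classification thus holds up to size $2^{o(\sqrt{\log N})}$, and up to size $N^{o(1)}$ without addressing layers. Eq. 1 gives the following special case.

**Corollary 4.2.** *For fixed $m\ge9$, $R$-dimensional networks of constant depth and polylogarithmic size solve the word problem of $\Pi(m)$ if and only if $R\ge m-1$. For $\Pi(5)$, the threshold is $R=3$.*

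In this regime, the six-dimensional mechanism that solves $\Pi(5)$ cannot solve $\Pi(9)$, although the two problems reduce to each other. More heads, more layers and stronger MLPs do not replace the missing dimensions.

**Failure on Random Words.** The obstruction also applies to typical inputs.

**Theorem 4.3.** *Let $S$ be a nonabelian finite simple group with $\dim(S)>R$. There is $C=C(S)$ with the following property. Consider an $R$-dimensional network on $S^N$ of size $w$ and depth $L\ge1$, with $L_0$ addressing layers. Put*
$$\Phi=L\,(L_0+1)\,(1+L_0\log w)\log w .\tag{5}$$
*If $\log N\ge C\Phi$, then the network is correct for $\pi(x)$ on at most a $1/|S|+2^{-w}$ fraction of inputs.*

**Why Finite Subgroups Decide.** The proof has four steps.

1. When $\dim(S)>R$, there are group words of length $O(\log^2(1/\delta))$ that take any prescribed value in $S$, yet are within $\delta$ of the identity on every tuple from $O(R)$.
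2. These words force mixing. A product of $\mathrm{poly}(w)$ nearly orthogonal matrices, read to $w$ bits, reveals almost nothing about the corresponding product in $S$.
3. After a change of basis, a stable channel is either nearly orthogonal on a suitable interval or loses a dimension on both sides of it. Induction on the dimension extends step 2 to all stable channels.
4. We remove layers by random restrictions. Addressing makes a scan read interleaved copies of the same letters. We neutralize the isolated copies and merge the overlapping ones, which halves their number in each round.

**Role of the Assumptions.** Some limit on size is necessary, since Theorem 4.1(3) gives constant depth at size $N^\varepsilon$. Rounding and stability are also necessary. Without them, $h_t=h_{t-1}/2+x_t$ or $h_t=2h_{t-1}+x_t$ would hand an entire binary input to the last token.

The limit on distinct offsets marks a barrier. Without it, a constant-depth network of polylogarithmic size simulates any constant-depth circuit of symmetric gates with $N\,\mathrm{polylog}\,N$ wires: addressing fetches the wires and a scan sums them. We know of no lower bound against such circuits for any problem in $\mathsf{NC}^1$.

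## 5. Conclusion

For stable networks of polylogarithmic size that tolerate rounding, the finite subgroups of $O(R)$ determine which regular languages are recognized in constant depth. The dimension of the positional transport is therefore a resource that $\mathsf{NC}^1$-completeness does not measure.

Our results do not cover arbitrarily sharp content-based attention or unrestricted random access, and our constants are not explicit. With addressing layers, the optimal depth below the threshold remains open between $(\log N)^{1/3-o(1)}$ and $O(\log N/\log\log N)$.

## A. More Related Work

**Constructions for State Tracking.** Liu et al. (2023) brought the Krohn–Rhodes decomposition to transformers. Grazzi et al. (2025) and Siems et al. (2025) realize automata and finite orthogonal groups by Householder recurrences. Parts 1 and 3 of Theorem 4.1 follow these ideas.

**Limits of Recurrent Layers.** The lower bounds of Merrill et al. (2024) assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. The closest unconditional work is algebraic. Shakerinava et al. (2026) characterize the groups tracked by complex diagonal layers at finite precision. Nowak et al. (2026), Shikder et al. (2026), Petty et al. (2026) and the Orbit preprint give further conditions and hierarchies for particular kinds of layers.

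The classical model for our theorem is the prime lemma of Krohn and Rhodes (1965): a simple group dividing a finite cascade divides one of its components. That lemma concerns one finite machine on all lengths. Our networks change with the length, grow in width and precision, and may use dense subgroups of $O(R)$. The communication bounds of Chen et al. (2024) and Zubić et al. (2026) allow growing size, but concern function composition over growing domains.

**Techniques.** Thom (2013) constructed words that are uniformly near the identity on a unitary group. We use his shrinking commutators while keeping the word nontrivial in $S$. Norm decay for read-once group products appears in Koucký et al. (2011). Random projections that preserve the uniform distribution are used by Rossman et al. (2015). The polynomial expansion of attention follows Alman and Song (2023).

## B. Deferred Proofs

**Notations.** For the lower bounds, fix a nonabelian finite simple group $S$ with $\dim(S)>R$. Constants depend only on $S$, and also on $\mathcal L$ in the proof of Theorem 4.1. Parameters $W$ and $V$ are integers at least $2$. We write $\mathrm{poly}(W)$ for an integer that depends only on $W$ and these data and is at most $W^{O(1)}$.

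A *channel* of length $m$ assigns a square matrix $X_t(s)$ to each $t\in[m]$ and $s\in S$. For $x\in S^m$ and an interval $J$, let $X_J(x)$ be the product of the $X_t(x_t)$ over $J$, with later factors on the left. Write $X(x)=X_{[m]}(x)$. A *system* is a family of channels of the same length. It is *$W$-bounded* if it has at most $W$ channels and always $\|X_J(x)\|\le2^W$.

A *gadget* is a random map $u:S\to S^m$ such that each $u(s)$ is uniform among the words with product $s$. An outcome $u$ *$\delta$-freezes* a channel if
$$\|X(u(s))-X(u(s'))\|\le\delta\qquad\text{for all }s,s'\in S.$$

We use two operations on gadgets.

- *Padding.* Draw a uniform prefix and suffix, with products $c_1$ and $c_2$. Send $s$ to the word with $u(c_2^{-1}sc_1^{-1})$ between them.
- *Composition.* Draw independent gadgets $u_1,\dots,u_k$. Then draw a gadget $v$ of length $k$, whose law may depend on them. Send $s$ to the concatenation of the words $u_j(v(s)_j)$.

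Both produce gadgets. For composition, the conditional law of $v(s)$ is always uniform on the words with product $s$. Hence, for each fixed $s$, the word $v(s)$ is independent of $u_1,\dots,u_k$.

### B.1. Three Tools

The main tool is the following proposition, proved in Sec. B.4.

**Proposition B.1 (Freezing).** *There is $m=\mathrm{poly}(W)$ with the following property. Take a $W$-bounded system of length $m$ whose matrices lie in the monoid of an $R$-dimensional scan layer of size $w\le W$. Then some gadget $2^{-W}$-freezes all channels with probability at least $1-2^{-W}$. The same holds if all matrix products are taken in the opposite order.*

**Lemma B.2 (Perturbation).** *Suppose all interval products of $X_1,\dots,X_n$ have norm at most $\Lambda$, where $\Lambda\ge1$. Suppose $\|\hat X_t-X_t\|\le\delta$ and $n\Lambda\delta\le1/2$. Then every interval $J$ satisfies $\|\hat X_J-X_J\|\le2n\Lambda^2\delta$ and $\|\hat X_J\|\le2\Lambda$.*

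*Proof.* Induct on $|J|$, using
$$\hat X_J-X_J=\sum_{t\in J}X_{J\cap(t,\infty)}(\hat X_t-X_t)\hat X_{J\cap(-\infty,t)}.$$
Each term has norm at most $2\Lambda^2\delta$. ∎

**Lemma B.3 (Spacing).** *Let $N\ge2$ and $m\ge1$, and let $D$ be a set of at most $M$ integers in $[-N,N]$. There are integers $2\le K\le m(2M\log N)^{O(1)}$ and $0\le o<K$ such that the windows $\mathcal W_a=o+a+[0,m)$ satisfy:*

1. *For each $a\in D\cup\{0\}$, the window $\mathcal W_a$ lies in a single interval $[\bar aK,(\bar a+1)K)$ with $\bar a\in\mathbb Z$.*
2. *For $a,a'\in D$ and integers $j\ne j'$, the sets $jK+\mathcal W_a$ and $j'K+\mathcal W_{a'}$ are disjoint.*

*Proof.* Choose a prime $k>M+1$ that divides no nonzero integer of the form $\lfloor(a-a')/m\rfloor$ or $\lceil(a-a')/m\rceil$. At most $2M^2\log(2N)+M+1$ primes are excluded, so we can take $k\le(2M\log N)^{O(1)}$. Put $K=mk$.

If the two sets in (2) meet, then $(j'-j)k$ is the floor or ceiling of $(a-a')/m$. This forces $j=j'$. For (1), each $a$ excludes $m-1$ values of $o$, and $(M+1)(m-1)<K$. ∎

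### B.2. Main Result and Proof

**Cells.** Number the positions by any $N$ consecutive integers. Cutting at the multiples of $q$ gives *cells of scale $q$*, where cell $c$ consists of the positions in $[cq,(c+1)q)$. All cells except the first and last are *interior*. We consider inputs in which the symbols of cell $c$ are a function of one letter $y_c\in S$.

A family of functions $f_c(y)$, indexed by cells, is *$D$-local* if $f_c$ depends only on the letters $y_{c-a}$ with $a\in D$. A matrix-valued family is *$(D,\delta)$-local* if $\|f_c(y)-f_c(y')\|\le\delta$ whenever $y$ and $y'$ agree on those letters. We discard elements of $D$ outside $[-N,N]$, since they refer to no letter.

**Coarsening.** A *coarsening* with parameters $(K,m,o)$ merges the cells $jK,\dots,jK+K-1$ into a new cell $j$, which receives a new letter $Y_j$. It determines the old letters as follows.

1. In each interior new cell $j$, call the old letters with indices in $jK+o+[0,m)$ *free*.
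2. Draw all other old letters independently and uniformly, and fix them.
3. For each interior $j$, independently draw a gadget of length $m$. Its law may depend on the fixed letters. As in padding, use it to set the free letters so that the $K$ old letters of cell $j$ have product $Y_j$.

If $Y$ is uniform and independent of these choices, then $y$ is uniform. The same holds after any adaptive finite sequence of coarsenings.

We always take the parameters from Lemma B.3. For an old cell $c$, the letter $y_{c-a}$ is a free letter of new cell $j$ only if $c\in jK+\mathcal W_a$. In that case $c$ lies in new cell $j+\bar a$. So a $D$-local family becomes $\bar D$-local, where $\bar D=\{\bar a:a\in D\}$ and $|\bar D|\le|D|$.

**Theorem B.4 (Layer elimination).** *There is a constant $C_1$ with the following property. Take an $R$-dimensional network over any alphabet, with $\Phi$ as in Eq. 5, whose input is given by letters at scale $q_0$. There is a random sequence of coarsenings such that, with probability at least $1-2^{-w}$:*

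- *the final scale is at most $q_02^{C_1\Phi}$;*
- *one can select a run for each assignment of the final letters so that the output depends on at most $2^{C_1\Phi}$ of them.*

*Proof.* Put
$$M=(2|S|w+1)^{L_0},\quad n_0=\lfloor\log M\rfloor+1,\quad\Lambda=2^w,\quad\delta_i=2^{-w}(20N\Lambda^2)^{\,i-n_0-2}.$$
Choose $W=O(M+wn_0)$ with $W\ge\max(M,w+1)$ and $2^{-W}\le\delta_0$. Let $m$ be given by Proposition B.1.

We process the layers in order and maintain the following invariant. For each assignment $y$, we have selected a run of the layers processed so far. The representations in these runs, grouped by cells, are $D$-local for some $D$ with $|D|\le M$. Initially $D=\{0\}$.

**An addressing layer.** Coarsen using Lemma B.3 with windows of length one. By part 2 of that lemma, each token's representation now depends on at most one letter.

Every offset requested under some assignment is therefore also requested under one of the $|S|$ constant assignments $(s,\dots,s)$. So at most $|S|w$ offsets occur over all assignments.

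At the new scale $q$, an offset $\Delta$ moves by $\lfloor\Delta/q\rfloor$ or $\lceil\Delta/q\rceil$ cells. Let $F$ consist of these integers and $0$. The new representations are $(\bar D+F)$-local. Thus $|D|$ grows by a factor of at most $2|S|w+1$.

**A scan layer.** Let $G_c(y)$ be the product of the matrices (2) over cell $c$, in scan order. All interval products of the $G_c(y)$ have norm at most $\Lambda$. The family $(G_c)$ is $(E,\delta_0)$-local with $E=D$.

*Claim.* Suppose $(G_c)$ is $(E,\delta_i)$-local, with $E\subseteq D$ and $i<n_0$. Then one coarsening makes the new cell products $(E',\delta_{i+1})$-local, with $E'\subseteq\bar D$ and $|E'|\le|E|/2$, unless a gadget fails. Each gadget fails with probability at most $\delta_0$.

To prove the claim, define $\hat G_c(y)$ by evaluating $G_c$ after setting all letters outside $c-E$ to $1$. This family is exactly $E$-local, lies in the monoid of the layer, and is within $\delta_i$ of $(G_c)$. By Lemma B.2, its interval products have norm at most $2\Lambda$ and are within $2N\Lambda^2\delta_i$ of the true ones.

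Apply Lemma B.3 to $D$ and $m$, and fix the non-free letters. Call $a\in E$ *isolated* if $\mathcal W_a$ meets no $\mathcal W_{a'}$ with $a'\in E\setminus\{a\}$.

Let $j$ be interior and let $a$ be isolated. By isolation and part 2 of Lemma B.3, the matrix $\hat G_c$ for $c\in jK+\mathcal W_a$ depends on just one free letter, namely $y_{c-a}$. This window is therefore a channel of length $m$ in the free letters of $j$. Cells outside the sequence contribute identity matrices.

For each $j$, these channels form a $W$-bounded system. Draw its gadget from Proposition B.1, and say that the gadget *fails* if it does not $2^{-W}$-freeze them all.

Suppose no gadget fails. In the product of the $\hat G_c$ over a new cell, replace the factor of each isolated window $jK+\mathcal W_a$ by its value at $Y_j=1$. These windows are disjoint, and each lies inside one new cell. By Lemma B.2, the product changes by at most $8N\Lambda^2\delta_i$.

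The resulting family is exactly $E'$-local, where
$$E'=\{\bar a:\ a\in E\text{ is not isolated}\}.$$
It is within $10N\Lambda^2\delta_i$ of the true cell products, which are therefore $(E',\delta_{i+1})$-local. By part 1 of Lemma B.3, overlapping windows have the same value of $\bar a$. So each element of $E'$ has at least two preimages in $E$. This proves the claim.

After $n_0$ rounds, $E$ is empty. Every $G_c(y)$ is then within $\delta_{n_0}$ of $G_c(y^*)$, where $y^*=(1,\dots,1)$. By Lemma B.2, the exact states entering cell $c$ under $y$ and under $y^*$ differ by at most $2N\Lambda^2\delta_{n_0}$.

We now select the rounding errors. Inside each cell, run the recurrence for $y$, but start it from the state that enters this cell under $y^*$. Give each token the resulting vector. Its error is at most $2N\Lambda^3\delta_{n_0}\le2^{-w}$, so this is a valid run. The vector depends only on representations within the same cell. Hence the invariant holds, and $|D|$ has not grown.

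**Accounting.** Stop if any gadget fails. Each coarsening at least doubles the scale, so at most $N$ gadgets are drawn. The total failure probability is at most $N\delta_0\le2^{-w}$.

There are at most $Ln_0$ coarsenings. Since $\log N\le w$, each has $K\le(wM)^{O(1)}$. Also,
$$n_0=O(1+L_0\log w),\qquad\log(wM)=O((L_0+1)\log w).$$
So the scale grows by a factor $2^{O(\Phi)}$. The output depends on at most $M\le2^{O(\Phi)}$ letters. ∎

### B.3. Proofs of Theorems 4.3 and 4.1

*Proof of Theorem 4.3.* Apply Theorem B.4 with $q_0=1$ and $y=x$, and draw the final letters uniformly. The input is then uniform.

On the event of Theorem B.4, there are at least $N2^{-C_1\Phi}-2$ interior cells. For large $C$, this exceeds $2^{C_1\Phi}$. The selected output therefore ignores some interior letter. Given all the other letters, this letter makes $\pi(x)$ uniform. So the selected run is right with conditional probability $1/|S|$.

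If the network is correct on an input, then the selected run is right on it. Adding the failure probability gives the bound. ∎

*Proof of Theorem 4.1(2).* Let $\eta$ map words to the syntactic monoid. Choose a nonabelian simple divisor $S$ with $\dim(S)>R$. Let $G$ be a smallest group in the monoid that has a surjection $\psi:G\to S$.

We first find words $v_s$, for $s\in S$, of a common length $\ell$, with $\eta(v_s)\in G$ and $\psi\eta(v_s)=s^{-1}$. Represent each element of $G$ by a nonempty word. The expressions $ghg^{-1}h^{-1}$ and $gg^{-1}hh^{-1}$ then give words of equal length. Since $S$ is generated by commutators, each $s$ has two words $p_s,p'_s$ of equal length with images $s^{-1}$ and $1$ under $\psi\eta$. Let $v_s$ be $p_s$ followed by all $p'_{s'}$ with $s'\ne s$.

Since $G$ is nontrivial, there are words $\alpha,\beta$ such that membership of $\alpha v\beta$ in $\mathcal L$ is a nonconstant function of $\eta(v)\in G$. By inserting words that represent the identity of $G$, we may assume $0<|\alpha|,|\beta|<\ell$.

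Consider the inputs $\alpha v_{y_1}\cdots v_{y_n}\beta$ of the largest possible length at most $N$. Number the positions so that $\alpha$, $\beta$ and the words $v_{y_i}$ are the cells of scale $\ell$. Suppose $\log N\ge C\Phi$ for a large constant $C$. Then Theorem B.4 yields an outcome in which the selected output ignores $|G|$ consecutive interior letters.

As one of these letters varies, the image of its cell ranges over a set $T\subseteq G$ with $\psi(T)=S$. We claim that $|XT|>|X|$ for every nonempty proper subset $X$ of $G$. Otherwise $Xt=Xt'$ for all $t,t'\in T$. Then $X$ is invariant under the subgroup generated by the elements $t\,t'^{-1}$. This subgroup maps onto $S$, so it equals $G$ by minimality, a contradiction.

The ignored cells can therefore give the middle word any image in $G$. They change membership in $\mathcal L$ without changing the output, which contradicts correctness.

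Hence $\log N<C\Phi$. Finally, $\Phi\le4L^3\log^2w$, and $\Phi=L\log w$ when $L_0=0$. ∎

*Proof of Theorem 4.1(1) and (3).* A scalar scan with $A_t\in\{0,1\}$ provides a register that each token may keep or overwrite. Two registers, overwritten at even and at odd positions, pass a value from each token to its successor. Call this a *delay*.

For (1), we use the theorem of Krohn and Rhodes (1965). It says that the minimal automaton of $\mathcal L$ is emulated by a finite cascade of flip-flops and of simple groups dividing the syntactic monoid. The operation applied to each component depends on the current symbol and on the previous states of the earlier components. We use one scan and one delay per component.

- A flip-flop is a register.
- A cyclic group is tracked by an integer sum, which the token rounds and reduces.
- A nonabelian simple group is a quotient of a finite group $\Gamma\subset O(R)$. Lift each operation to $\Gamma$, and accumulate the $R$ columns of the product in $R$ blocks. The first token supplies the initial columns through $b_t$. Each token rounds to $\Gamma$ and passes to the quotient.

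All interval products have norm $O(N)$, so size $O(\log N)$ suffices.

For (3), suppose each token knows the monoid product from the start of its aligned block of length $w^i$ up to itself. Use $w$ registers. The last token of block number $j$ writes the index of its product to register $j\bmod w$. Each token can then compute its product within the aligned block of length $w^{i+1}$. So $\lceil\log N/\log w\rceil$ layers suffice. ∎

### B.4. Auxiliary Results

We now prove Proposition B.1. In the next three lemmas $1\le r\le R$, so $S$ is not a quotient of a finite subgroup of $O(r)$.

Consider group words $\omega$ in variables $\zeta_x$ indexed by $x\in S$. Write $\pi(\omega)\in S$ for the value at $\zeta_x=x$. Write $\omega(b)$ for the value at a tuple of invertible matrices $b=(b_x)_{x\in S}$.

**Lemma B.5 (Almost laws with a prescribed value).** *There is $\theta_0\in(0,1/2]$ with the following property. For every $\delta\in(0,1/2)$ and $s\in S$, there is a word $\omega_s$ of length $O(\log^2(1/\delta))$ such that $\pi(\omega_s)=s$, and $\|\omega_s(b)-I\|\le\delta$ whenever every $b_x$ is within $\theta_0$ of $O(r)$.*

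*Proof.* Call $\omega$ *alive* if $\pi(\omega)\ne1$. Let $\omega$ and $\omega'$ be alive. The conjugates of $\pi(\omega')$ generate $S$, which has trivial center. So some commutator $[\omega,\zeta_x\omega'\zeta_x^{-1}]$ is alive. Denote one such commutator by $\omega\star\omega'$.

Put $e(g)=\|g-I\|$. From $[g,h]-I=(gh-hg)g^{-1}h^{-1}$, we get
$$e([g,h])\le2\,e(g)\,e(h)\,\|g^{-1}\|\,\|h^{-1}\|.\tag{6}$$

*One orthogonal tuple.* Fix $b\in O(r)^S$. Let $\Gamma$ be the closure of the group generated by the pairs $(b_x,x)$ in $O(r)\times S$.

Suppose $\Gamma$ contains no $(I,s)$ with $s\ne1$. Then $\Gamma$ is isomorphic to a closed subgroup of $O(r)$ that maps continuously onto $S$. This map is trivial on the identity component. Every compact Lie group has a finite subgroup that meets all its components (Borel & Serre, 1964; Hofmann & Morris, 1998, Ch. 6). That finite subgroup maps onto $S$, a contradiction.

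So $\Gamma$ contains such a pair. Hence some alive word satisfies $e(\omega(b))<1/4$.

*All orthogonal tuples.* By compactness, there are alive words $\omega_1,\dots,\omega_k$ such that every orthogonal tuple has $e(\omega_i(b))<1/4$ for some $i$. Apply $\omega\mapsto\omega\star\omega$ to each of them $j$ times. By Eq. 6, the bound $1/4$ improves to $2^{-2^j}$.

On orthogonal tuples, Eq. 6 also shows that the error of $\omega\star\omega'$ is at most four times the smaller of the two errors. The alive word
$$\Omega=(\cdots(\omega_1\star\omega_2)\cdots)\star\omega_k$$
therefore has error at most $4^k2^{-2^j}$ on all of $O(r)^S$. Fix $j$ so that this is below $1/200$. By uniform continuity, there is $\theta_0\in(0,1/2]$ such that the error is at most $1/100$ on the $\theta_0$-neighborhood.

*High accuracy.* On this neighborhood, conjugation by $b_x$ multiplies errors by at most $3$. By Eq. 6, the step $\omega\mapsto\omega\star\omega$ turns an error $\varepsilon\le1/100$ into at most $7\varepsilon^2$. It turns length $n$ into at most $4n+4$.

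After $\log\log(1/\delta)+O(1)$ steps from $\Omega$, we have an alive word $\omega$ of length $O(\log^2(1/\delta))$ and error at most $\delta/(6|S|)$. Every $s$ is a product of at most $|S|$ conjugates of $\pi(\omega)$. The corresponding product of words has error at most $e^{\delta/2}-1\le\delta$. ∎

**Lemma B.6 (Nearly orthogonal channels).** *Put $\theta=\theta_0/3$. There is $\ell=\mathrm{poly}(W)$ with the following property. Take $H\le W$ channels of $r\times r$ matrices, of length $\ell$, each satisfying*
$$\sum_t\max_x\operatorname{dist}(X_t(x),O(r))\le\theta.$$
*Then some gadget $2^{-W}$-freezes all of them with probability at least $1-2^{-W}$.*

*Proof.* Regard the channels as one channel with values in $\mathcal G=GL_r(\mathbb R)^H$, with the maximum of the operator norms. All interval products have singular values in $[1/2,2]$.

*Smoothing.* Let $\nu$ be the Haar measure $\prod_h|\det Y_h|^{-r}\,dY_h$ on $\mathcal G$. Let $\mathcal B$ be the set of tuples with all singular values in $[1/4,4]$. Then $\nu(\mathcal B)\le2^{O(W)}$.

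Put $\varepsilon=2^{-W-2}$, and let $Z\in\mathcal G$ have density
$$\varphi(Y)=c\max(0,\varepsilon-\|Y-I\|)$$
with respect to $\nu$. Integrating over the ball of radius $\varepsilon/2$ shows that $c\le2^{O(W^2)}$.

For a uniform word $x$ independent of $Z$, let $f_t$ be the density of $(X_{[t]}(x)Z,\ x_t\cdots x_1)$ on $\mathcal G\times S$. We use $\nu$ times counting measure. The function $f_t$ is supported in $\mathcal B\times S$ and is $2c$-Lipschitz in its first argument.

Let $U_gf(z)=f(g^{-1}z)$, which is unitary on $L^2(\mathcal G\times S)$. With $a_t(x)=(X_t(x),x)$, we have
$$f_t=\mathbb E_x\,U_{a_t(x)}f_{t-1}.$$
The projection $P=\mathbb E_sU_{(I,s)}$ commutes with every $U_g$. So $f_t^\perp=f_t-Pf_t$ obeys the same recursion. It is $4c$-Lipschitz and is supported in $\mathcal B\times S$.

*Decay in one step.* Write $f=f^\perp_{t-1}$ and $b_x=a_t(1)^{-1}a_t(x)$. Let $\beta=\max_x\|U_{b_x}f-f\|_2$. The variance identity gives
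$$\|f_t^\perp\|_2^2=\|f\|_2^2-\tfrac12\,\mathbb E_{x,x'}\|U_{a_t(x)}f-U_{a_t(x')}f\|_2^2\le\|f\|_2^2-\beta^2/|S|^2.\tag{7}$$

Each matrix component of $b_x$ is within $3\theta=\theta_0$ of $O(r)$, and its $S$-component is $x$. Take the words of Lemma B.5 with accuracy $\delta$, and let $n=O(\log^2(1/\delta))$ bound their lengths. Then $\omega_s(b)=(g_s,s)$ with $\|g_s-I\|\le\delta$. By the triangle inequality,
$$\|U_{(g_s,s)}f-f\|_2\le n\beta.$$

The difference $f(g_sY,\cdot)-f(Y,\cdot)$ vanishes unless $Y\in\mathcal B\cup g_s^{-1}\mathcal B$. On that set $\|Y\|\le8$, so the difference is at most $32c\delta$ in absolute value. Hence
$$\|U_{(g_s,s)}f-U_{(I,s)}f\|_2\le\kappa:=32c\delta\sqrt{2|S|\nu(\mathcal B)}.$$

Average over $s$ and use $Pf=0$. This gives $\|f\|_2\le n\beta+\kappa$. If $\|f\|_2\ge2\kappa$, Eq. 7 therefore yields
$$\|f_t^\perp\|_2^2\le\left(1-\frac1{4n^2|S|^2}\right)\|f_{t-1}^\perp\|_2^2.$$

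*Coupling.* These norms never increase, and $\|f_0^\perp\|_2\le\kappa/\delta$. After $\ell=O(n^2\log(1/\delta))$ steps, we have $\|f_\ell^\perp\|_2\le2\kappa$. By Cauchy–Schwarz,
$$\|f_\ell^\perp\|_1\le2^{O(W^2)}\delta.$$
Take $\delta=2^{-C'W^2}$, with $C'$ large enough that this is at most $2^{-W}/|S|^2$. Then $\ell=O(W^{10})$.

Given $\pi(x)=s$, the variable $X(x)Z$ has density $|S|f_\ell(\cdot,s)$. Each of these laws is within $2^{-W}/|S|$ in total variation of the law for $s=1$. We can therefore couple pairs $(x^s,Z^s)$, each with its conditional law, so that all the products $X(x^s)Z^s$ coincide with probability at least $1-2^{-W}$. On that event,
$$\|X(x^s)-X(x^{s'})\|\le4\varepsilon=2^{-W}.$$
Set $u(s)=x^s$. ∎

Say that $u$ *$\delta$-pinches* a channel if there are $r\times(r-1)$ matrices $P,Q$ with orthonormal columns such that
$$\|X(u(s))-PP^\top X(u(s))\,QQ^\top\|\le\delta\qquad\text{for all }s\in S.$$

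**Lemma B.7 (Freeze or pinch).** *There is $m=\mathrm{poly}(V)$ such that every $V$-bounded system of $r\times r$ matrices of length $m$ has a gadget with the following property. With probability at least $1-2^{-V}$, each channel is $2^{-V}$-frozen or $2^{-V}$-pinched.*

*Proof.* Let $\ell$ be the length in Lemma B.6 for the parameter $5V$. Put
$$\mu=\frac{\theta^2}{2r|S|\ell},\qquad\tau=8V,\qquad k=\lceil2V(\tau/\mu+1)\rceil+1,\qquad m=k\ell.$$
By increasing $V$ to a constant if necessary, we may assume $m+1\le4^V$.

*A change of basis.* For each channel, define
$$\Sigma_m=I,\qquad\Sigma_{t-1}=I+\mathbb E_x\big[X_t(x)^\top\Sigma_tX_t(x)\big].$$
Unrolling the recursion gives $I\preceq\Sigma_t\preceq(m+1)4^VI\preceq16^VI$. Put $\tilde X_t=\Sigma_t^{1/2}X_t\Sigma_{t-1}^{-1/2}$. Then $\mathbb E_x[\tilde X_t^\top\tilde X_t]\preceq I$.

For $J=(i,j]$, we have $X_J=\Sigma_j^{-1/2}\tilde X_J\Sigma_i^{1/2}$. Returning to the original basis thus multiplies differences and singular values by at most $4^V$.

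*The loss.* Define $\lambda_t=1-\mathbb E_x|\det\tilde X_t(x)|^{1/r}$ and $\lambda(J)=\sum_{t\in J}\lambda_t$. Let $\sigma_1,\dots,\sigma_r$ be the singular values of $\tilde X_t(x)$. The arithmetic–geometric mean inequality gives
$$\mathbb E_x\operatorname{dist}(\tilde X_t(x),O(r))^2\le\mathbb E_x\sum_i(\sigma_i-1)^2\le2r\lambda_t.$$
In particular, $0\le\lambda_t\le1$. There are two consequences.

- If $|J|=\ell$ and $\lambda(J)\le\mu$, then Cauchy–Schwarz shows that $\tilde X$ satisfies the hypothesis of Lemma B.6 on $J$.
- If $\lambda(J)\ge\tau$, then for uniform letters, independence gives
$$\mathbb E\,\sigma_{\min}(X_J)\le4^V\,\mathbb E|\det\tilde X_J|^{1/r}\le4^Ve^{-\tau}.\tag{8}$$

*A common interval.* Split $[m]$ into $k$ intervals of length $\ell$. For such an interval $J$, let $J^-$ and $J^+$ be the parts of $[m]$ before and after it. Call $J$ *bad* for a channel if $\lambda(J)>\mu$ and $\min(\lambda(J^-),\lambda(J^+))<\tau$. Each channel has at most $2(\tau/\mu+1)$ bad intervals. So some $J$ is bad for no channel.

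Apply Lemma B.6 on $J$ to the channels $\tilde X$ with $\lambda(J)\le\mu$. Pad the gadget with independent uniform letters on $J^-$ and $J^+$. Except with probability $2^{-5V}$, these channels are frozen to within $4^V\cdot4^V\cdot2^{-5V}=2^{-V}$. One factor $4^V$ comes from the change of basis, and the other from the two outer products.

Every other channel has loss at least $\tau$ on both $J^-$ and $J^+$. By Eq. 8 and Markov's inequality, all their outer products have smallest singular value at most $2^{-2V-1}$, except with probability at most
$$2V\cdot2^{4V+1}e^{-8V}\le2^{-V-1}.$$

For such a channel, choose unit vectors $p,q$ with $\|p^\top X_{J^+}\|\le2^{-2V-1}$ and $\|X_{J^-}q\|\le2^{-2V-1}$. They do not depend on $s$. For every $s$, the full product $X=X(u(s))$ satisfies
$$\|X-(I-pp^\top)X(I-qq^\top)\|\le\|p^\top X\|+\|Xq\|\le2^{-V}.$$
So the channel is pinched. The total failure probability is at most $2^{-V}$. ∎

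**Lemma B.8 (Stable channels).** *For $0\le r\le R$, there is $m_r(W)=\mathrm{poly}(W)$ with the following property. Every $W$-bounded system of $r\times r$ matrices of length $m_r(W)$ has a gadget that $2^{-W}$-freezes all channels with probability at least $1-2^{-W}$.*

*Proof.* We induct on $r$. The case $r=0$ is vacuous, with $m_0=1$.

For $r\ge1$, put $k=m_{r-1}(3W+3)$ and $V=3W+5+\lceil\log k\rceil$. Take $k$ consecutive segments, each of the length in Lemma B.7. Draw their gadgets $u_1,\dots,u_k$ independently. If one fails, compose them with an arbitrary gadget. Assume from now on that all succeed.

Fix a channel. Let $X_j(s)$ now denote its product over segment $j$ on the word $u_j(s)$. Define
$$\hat X_j(s)=\begin{cases}X_j(1)&\text{if segment }j\text{ is frozen},\\P_jP_j^\top X_j(s)\,Q_jQ_j^\top&\text{otherwise.}\end{cases}$$
Call the indices of the second kind pinched. By Lemma B.2, interval products of $\hat X$ have norm at most $2^{W+1}$ and are within $2^{-W-4}$ of the true ones.

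We compress $\hat X$ to a channel $B$ of $(r-1)\times(r-1)$ matrices.

- At a frozen index, set $B_j=I$.
- At the first pinched index, set $B_j(s)=P_j^\top\hat X_j(s)\,Q_j$.
- At any later pinched index, set $B_j(s)=P_j^\top\hat X_j(s)\,\hat X_{(i,j)}P_i$, where $i$ is the previous pinched index. The product $\hat X_{(i,j)}$ is constant.

Since $P_jP_j^\top\hat X_j=\hat X_j$ at pinched indices, the products telescope. Every interval product of $B$ is either the identity or a compression of an interval product of $\hat X$. So the compressed system is $(W+1)$-bounded.

If no index is pinched, the full product $\hat X(y)$ is constant. Otherwise $\hat X(y)=F\,B(y)\,F'$ for constant matrices $F,F'$ of norm at most $2^{W+1}$.

Compose $u_1,\dots,u_k$ with the gadget that the induction hypothesis gives for the compressed system and the parameter $3W+3$. Each original channel is then frozen to within
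$$2^{2W+2}\,2^{-3W-3}+2\cdot2^{-W-4}\le2^{-W}.$$
The failure probability is at most $k2^{-V}+2^{-3W-3}\le2^{-W}$. The total length is $k\cdot\mathrm{poly}(V)=\mathrm{poly}(W)$. ∎

*Proof of Proposition B.1.* Let $W_2=C_2W^2$, $k=m_1(W_2)$ and $W_1=C_3W^2$. Choose the integers $C_2$ and then $C_3$ large enough that, for all $W\ge2$,
$$3kW4^W2^{-W_2}\le2^{-W-1},\qquad2k4^W2^{2W^2-W_1}\le2^{-W-2}.$$
This is possible because $k=\mathrm{poly}(W_2)$. Take $k$ segments of length $m_R(W_1)$.

*The transitions.* The blocks of the matrices $A$ form at most $W^2$ channels. Enlarge each block to size $R\times R$ by adding an identity block. Apply Lemma B.8 independently in every segment, with the parameter $W_1$. As before, we may assume that all these gadgets succeed.

In each original channel, write $(A_j(s),b_j(s))$ for the product over segment $j$. Replace it by $(A_j(1),b_j(s))$. The bounds on degree and coefficients make $\rho$ $2^{2W^2}$-Lipschitz on the ball of radius $2^W$. By Lemma B.2, the full product changes by at most $2^{-W-2}$.

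*The additive terms.* The modified product has constant transition part. Its additive part is $\sum_jc_j(y_j)$, where $c_j(s)$ is $b_j(s)$ multiplied by the constant transitions of the segments scanned after $j$. Thus $\|c_j(s)\|\le4^W$.

For each coordinate $i$ of each channel, form the scalar channel $\exp\!\big(c_{j,i}(s)/(k4^W)\big)$. There are at most $W^2$ of these, and all their interval products lie in $[1/e,e]$. Apply Lemma B.8 with $r=1$ and the parameter $W_2$, and compose the gadgets.

Taking logarithms shows that each additive part is frozen to within $3kW4^W2^{-W_2}\le2^{-W-1}$. The original channels are therefore $2^{-W}$-frozen. The failure probability is at most $k2^{-W_1}+2^{-W_2}\le2^{-W}$.

For products in the opposite order, apply Lemma B.8 to the transposed blocks. The rest of the argument is unchanged. ∎

### B.5. Proof of Proposition 3.1

**Softmax heads.** A Taylor polynomial of degree $n=O(p)$ approximates the exponential on $[-p,p]$ with relative error at most $2^{-2p-4}$. Using it in Eq. 3 changes the average by at most $2^{-p-2}$.

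Let $\phi(k)$ list the monomials of degree at most $n$ in $k\in\mathbb R^d$. There are at most $(n+1)^d$ of them. The identity $\phi(Ak)=\rho_0(A)\phi(k)$ defines a multiplicative map $\rho_0$. Its entries are polynomials of degree at most $n$, with coefficient sums at most $d^n$.

Treat $\gamma_t$ as an extra $1\times1$ block. Run two scans in the same layer, both with transition $\gamma_t\rho_0(A_t)$, and with inputs $v_t\phi(k_t)$ and $\phi(k_t)$. The numerator and denominator of the approximate average are linear forms in the two states. Their coefficients are $q_i^\alpha/\alpha!$, which token $i$ knows.

The term $j=i$ makes the denominator at least $e^{-p}/2$. For each head, all coefficients, states and interval products are bounded by $2^{O(p^2)}$. A size $w=(Hp)^{O(1)}$ therefore gives both stability and accuracy $2^{-p}$.

**The generalized TAPE layer.** Let $\eta_i^\top$ and $v_i^\top$ be the rows of (4) and of $V$. Put $X_i=\sum_{j\le i}\xi_j\eta_j^\top$. Then
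$$\eta_i=v_i-X_{i-1}^\top\xi_i,\qquad X_i=(I-\xi_i\xi_i^\top)X_{i-1}+\xi_iv_i^\top.$$
Since $\|\xi_i\|^2\le2$, the transitions are $R\times R$ contractions. One scan computes the columns of $X_i$, and a delay supplies $X_{i-1}$. Size $O(H+p)$ suffices. ∎
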